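# The Price of Improper Learning in Batch Value-function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted Q-iteration (FQI) can fail when its function class $\mathcal F$ is merely realizable. Xie and Jiang (2021) considered repairing it by enlarging $\mathcal F$, found the natural enlargement to have complexity doubly exponential in $\ln|\mathcal F|$, and turned to a tournament instead. We determine how large an enlargement $\mathcal G$ has to be. Under their data assumption, with concentrability coefficient $C$ and discount factor $\gamma$, the worst-case answer is
$$\ln|\mathcal G|=\Theta\Big(\frac{C}{1-\gamma}\ln|\mathcal F|\Big).$$
The lower bound holds for every rule that projects Bellman backups onto $\mathcal G$. The upper bound uses an explicit class. Up to logarithmic factors it is attained from finite data by least squares, at the sample size FQI would need if $\mathcal G$ were Bellman complete. We also show that, in a broad family of architectures, none that generalizes can serve as its own enlargement, even at constant $C$ and $\gamma$.

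## 1 Introduction

If we know that $Q^\star$ lies in a class $\mathcal F$, how large a class do we need in order to find it by dynamic programming? The standard theory asks for a class that is closed under Bellman updates. Such a class cannot in general be built from $\mathcal F$: knowing $Q^\star$ constrains only a combination of rewards and transitions, so even the first backup, the reward function, can be arbitrarily irregular.

Xie and Jiang (2021, Section 4) point out a class that *can* be built from $\mathcal F$, namely its smallest piecewise constant superset. That class may have exponentially many cells in $|\mathcal F|$. They therefore set improper learning aside and design a tournament, BVFT, which builds the superset for only two functions at a time.

We return to the abandoned approach and find its cost.

- Multiplying $\ln|\mathcal F|$ by $O(C/(1-\gamma))$ suffices (Theorem 2). The enlarged class consists of short sequences of clipping operations. From data, FQI on it needs $\tilde O\big(C^2\ln|\mathcal F|/(\epsilon^2(1-\gamma)^5)\big)$ samples, against $\tilde O\big(C^2\ln|\mathcal F|/(\epsilon^4(1-\gamma)^8)\big)$ for BVFT.
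- The factor $C/(1-\gamma)$ is necessary, however the class is designed and however backups are projected onto it (Theorem 3).
- The need for enlargement is not confined to contrived classes. Suppose an architecture can represent the indicators of its own level sets and is not essentially a lookup table. Then least-squares FQI on it loses $V_{\max}/2$ in some realizable MDP whose $C$ does not depend on the architecture (Theorem 4).

One gap remains. The sample-based algorithm with near-optimal class size solves logarithmically many regressions per iteration. With a single least-squares regression per iteration, our class is larger by a further factor $1/(1-\gamma)$ in log-cardinality.

## 2 Related Work

**Learning with Only Realizability.** Under standard concentrability, realizability does not permit polynomial learning (Foster et al., 2022; Jia et al., 2024). We use the stronger assumption of Xie and Jiang (2021), and BVFT has the best published guarantee we know of under that assumption alone. Later tournaments reach the $1/\epsilon^2$ rate for policy evaluation, using matrix conditioning, coercivity or importance weights (Liu et al., 2025; van der Laan et al., 2026). These works do not address what dynamic programming itself requires.

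**Stability of FQI.** Counterexamples for particular approximators are classical (Baird, 1995; Tsitsiklis and Van Roy, 1996). Gordon (1995) traced them to approximators that exaggerate their targets, and showed that averagers are safe. Lizotte (2011) imposes non-expansiveness on linear regression, and Perdomo et al. (2023) characterize linear policy evaluation. For general classes, guarantees assume Bellman completeness (Munos and Szepesvári, 2008; Chen and Jiang, 2019), partial completeness (Zanette, 2023), or occupancy weighting (van der Laan and Kallus, 2025). Our class depends on the MDP only through $C$, $\gamma$ and the reward range.

**Sources of the Techniques.** A loss minimizer over a rich class cannot be improved much by simple post-processing. This principle is due, in the context of multicalibration, to Błasiok et al. (2024), who prove it for all but a few network sizes. We apply it to clipping, in a real-valued relative of decision lists (Rivest, 1987) for which it holds at every size. The proof of Theorem 4 uses von Neumann's (1956) method of computing with unreliable gates, and the amplifier of Valiant (1984).

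## 3 Preliminaries

### 3.1 Markov Decision Processes

We work with a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with $|R|\le R_{\max}$, and write $V=V_{\max}=R_{\max}/(1-\gamma)$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)=\max_a f(s,a)$, let $\pi_f$ be a greedy policy, and let $\mathcal Tf=R+\gamma PV_f$. The fixed point of $\mathcal T$ is $Q^\star$, and $J(\pi)$ is the expected discounted return from $d_0$.

An MDP may have absorbing states with known values. As is usual for terminal states, every Q-function is set to the known value there.

### 3.2 Batch Data

The dataset $D$ has i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$. We write $\|w\|_{p,\mu}=(\mathbb E_\mu|w|^p)^{1/p}$.

**Assumption 1** (Munos, 2003; Xie and Jiang, 2021). The distribution $\mu$ has full support and $\mu(a|s)\ge 1/C_{\mathcal A}$. Moreover, $P(s'|s,a)\le C_{\mathcal S}\mu(s')$ and $d_0(s')\le C_{\mathcal S}\mu(s')$ for all $s,a,s'$. Let $C=C_{\mathcal S}C_{\mathcal A}$.

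We measure errors in the norm
$$\|w\|_\star=\max_{\nu\in\Delta(\mathcal S):\,\nu\le C_{\mathcal S}\mu}\ \mathbb E_{s\sim\nu}\max_a|w(s,a)|.$$
It is monotone in $|w|$ and at most $\|w\|_\infty$.

**Proposition 1.** Under Assumption 1, $\|w\|_\star\le C^{1/p}\|w\|_{p,\mu}$ for $p\in\{1,2\}$. For every $f$,
$$\|\mathcal Tf-Q^\star\|_\infty\le\gamma\|f-Q^\star\|_\star,\qquad J(\pi^\star)-J(\pi_f)\le\frac{2\|f-Q^\star\|_\star}{1-\gamma}.$$

*Proof.* We have $\mathbb E_\nu\max_a|w|^p\le C_{\mathcal S}\sum_{s,a}\mu(s)|w(s,a)|^p\le C\|w\|^p_{p,\mu}$, so Jensen's inequality gives the first claim. The second holds because $|V_f-V_{Q^\star}|\le\max_a|f-Q^\star|$ and each row of $P$ is a feasible $\nu$.

For the third, the performance difference identity gives
$$J(\pi^\star)-J(\pi_f)=\tfrac1{1-\gamma}\,\mathbb E\big[V_{Q^\star}(s)-Q^\star(s,\pi_f(s))\big],$$
where $s$ follows the normalized discounted occupancy of $\pi_f$. This occupancy is a mixture of $d_0$ and rows of $P$, so it is feasible. The integrand is at most $2\max_a|f-Q^\star|$. ∎

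### 3.3 Value-function Approximation

We are given a finite class $\mathcal F\subset[-V,V]^{\mathcal S\times\mathcal A}$. Let $\epsilon_{\mathcal F}=\min_{f\in\mathcal F}\|f-Q^\star\|_\infty$, attained by $f^\star$.

A *regressor* into a class $\mathcal G$ is any map $\Pi$ that takes $\mu$ and a target $h:\mathcal S\times\mathcal A\to\mathbb R$ and returns some $\Pi h\in\mathcal G$. With infinite data, FQI is the iteration $Q_k=\Pi\mathcal TQ_{k-1}$. Ordinary, penalized and boosted least squares all take this form.

**Definition 1.** Fix $C$, $\gamma$ and $\epsilon$. A class $\mathcal G$ is *adequate* for $\mathcal F$ if some regressor into $\mathcal G$ has the following property. Whenever Assumption 1 holds and $Q^\star\in\mathcal F$, all sufficiently late iterates from every $Q_0\in\mathcal G$ satisfy $J(\pi^\star)-J(\pi_{Q_k})\le\epsilon V$.

Our question is how small an adequate class can be.

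## 4 Algorithm and the Guarantees

A regression step does not have to approximate its target. It is enough that, when the target lies within $t$ of $Q^\star$, the output lies roughly within $t$ of $Q^\star$ too. The discount factor then supplies the contraction.

If the output leaves the band $Q^\star\pm t$, clipping it back lowers the loss. So a loss minimizer stays in the band whenever the clipped function is available to it. We do not know $Q^\star$, so we allow clipping around every member of $\mathcal F$.

Given $\epsilon\in(0,1)$, let
$$B=\Big\lceil\log_2\frac{20}{\epsilon(1-\gamma)^2}\Big\rceil,\qquad\beta=2^{-B}V,\qquad T=\{0,\beta,2\beta,\dots,2V\}.$$
Define $\mathrm{clip}_{f,t}(g)=\max\{f-t,\min\{g,f+t\}\}$ pointwise. The class of *clip lists* of length $L$ is
$$\mathcal F_L=\big\{\mathrm{clip}_{f_1,t_1}\circ\cdots\circ\mathrm{clip}_{f_L,t_L}(0):\ f_i\in\mathcal F,\ t_i\in T\big\}.$$
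This class is not closed under clipping, because a full list has no room for another entry. We will show that some old entry can always be deleted cheaply.

> **Algorithm 1: FQI over clip lists**
>
> **Input:** $D$, $\mathcal F$, length $L$, number of stages $m$, number of iterations $K$, initial $Q_0$.
>
> For $k=1,\dots,K$:
> 1. Set $g_0=0$.
> 2. For $j=1,\dots,m$, let $\rho_j=2^{1-j}V$, and let $g_j$ minimize
> $$\frac1{|D|}\sum_{(s,a,r,s')\in D}\big(g(s,a)-r-\gamma V_{Q_{k-1}}(s')\big)^2$$
> over $g\in\{\mathrm{clip}_{g_{j-1},\rho_j}(\ell):\ell\in\mathcal F_L\}$.
> 3. Set $Q_k=g_m$.
>
> **Output:** $\pi_{Q_K}$.

All these functions take values in $[-V,V]$. In particular, the cap $\rho_1=V$ has no effect, and $m=1$ is ordinary FQI on $\mathcal F_L$.

Let $\mathcal G_j$ be the set of functions $g_j$ generated by arbitrary choices of lists in the first $j$ stages, and let $\mathcal G=\mathcal G_m$. Then $\mathcal F\subseteq\mathcal G$, and
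$$\ln|\mathcal G_j|\le\Lambda:=mL\ln(2^{B+2}|\mathcal F|)\qquad\text{for all }j\le m.$$

**Theorem 2.** Suppose Assumption 1 holds. Run Algorithm 1 with either

- (a) $m=1$ and $L=\lceil72C/(1-\gamma)^2\rceil$, or
- (b) $m=B$ and $L=\lceil18BC/(1-\gamma)\rceil$,

on a dataset of size
$$|D|\ge32\,C\,4^B\Big(4\Lambda+\ln\frac1\delta\Big)=O\Big(\frac{C(\Lambda+\ln(1/\delta))}{\epsilon^2(1-\gamma)^4}\Big).\tag{1}$$
With probability at least $1-\delta$, for every $Q_0\in\mathcal G$ and every $K\ge2(B+1)/(1-\gamma)$,
$$J(\pi^\star)-J(\pi_{Q_K})\le\frac{10\,\epsilon_{\mathcal F}}{(1-\gamma)^2}+\epsilon V.\tag{2}$$
The bound (2) also holds with infinite data in the following setting:

- (c) $\Pi$ is a $\|\cdot\|_{1,\mu}$-projection onto $\mathcal G=\mathcal F_L$, where $L=\lceil4C/(1-\gamma)\rceil$.

The sample size (1) has the form known for FQI on a Bellman-complete class of log-cardinality $\Lambda$ (Chen and Jiang, 2019). In that setting its horizon dependence is tight (Xi and Xie, 2026). The approximation term in (2) is also free of the factor $\sqrt C$ that appears in the BVFT guarantee.

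**Theorem 3.** Let $\gamma\in[5/6,1)$, $C\ge64$ and $R_{\max}=1$. Set $n=\lfloor C/(384(1-\gamma))\rfloor$. For every integer $d\ge1$, there are $\mu$ and a class $\mathcal F$ with $|\mathcal F|\le4n2^d$ such that the following holds.

For every class $\mathcal G$ with $\ln|\mathcal G|<nd/8$ and every regressor $\Pi$ into $\mathcal G$, there is a two-action MDP satisfying Assumption 1 and $Q^\star\in\mathcal F$ in which $\Pi\mathcal T$ has a fixed point $g$ with $J(\pi^\star)-J(\pi_g)=V/9$.

Theorems 2(c) and 3 answer our question. Take $\epsilon<1/9$ and $C,\gamma$ as in Theorem 3, and let $N$ exceed a fixed polynomial in $C$, $1/(1-\gamma)$ and $1/\epsilon$. In the worst case over classes with $|\mathcal F|\le N$, the smallest adequate class has
$$\ln|\mathcal G|=\Theta\Big(\frac C{1-\gamma}\ln N\Big).$$
For the lower bound, choose $d=\lfloor\log_2(N/4n)\rfloor$. Theorem 2(b) attains this size from samples, up to a factor $O(B^2)$.

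The enlarged class is only guaranteed to work for $Q^\star\in\mathcal F$. Could a well-designed architecture work for every $Q^\star$ that it contains?

Call a class $\mathcal H$ *step-closed* if it contains $b+\mathbf 1\{g\ge\theta\}$ and $b+\mathbf 1\{g<\theta\}$ for all $g\in\mathcal H$ and $b,\theta\in\mathbb R$. Piecewise constant classes are step-closed. So are regression trees with a bounded number of leaves, and networks of any fixed architecture whose output passes through an affine map, a clipping unit and another affine map.

**Theorem 4.** Let $Z$ be a finite set, and let $\mathcal H\subset\mathbb R^Z$ be nonempty, closed and step-closed. Suppose that $\mathcal H$ separates the points of $Z$, and that its level sets $\{g\ge\theta\}$ have VC dimension at most $|Z|/4$.

For every $\gamma\in(1/2,1)$, there is a two-action MDP on $Z$ plus an absorbing state, with $R_{\max}=1$, and there is a $\mu$, such that:

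1. $Q^\star(\cdot,a)\in\mathcal H$ for both actions.
2. Assumption 1 holds with $C=\big(1440/(\gamma-\tfrac12)\big)^2$.
3. Least-squares FQI with infinite data, started at zero and fitting one member of $\mathcal H$ per action, has $J(\pi^\star)-J(\pi_{Q_k})>V/2$ for all $k\ge1$.

To apply this to an architecture whose level sets have VC dimension $d$, restrict it to $4d$ inputs that it can tell apart. Taking the closure on this finite set adds no level sets. Piecewise constant classes escape the theorem because their VC dimension equals their number of cells. We have not optimized the constants.

## 5 Regression over Clip Lists

This section studies one iteration. Fix a target $h$ and a radius $t\in T$ with $\|h-f^\star\|_\infty\le t$. Let $I=[f^\star-t,f^\star+t]$, an interval that depends on $(s,a)$. We want to bound how far the regression output leaves $I$.

We use one fact about projections of the real line onto closed intervals $U$ and $U'$. If they intersect, $\mathrm{proj}_U\circ\mathrm{proj}_{U'}$ is the projection onto $U\cap U'$. Otherwise it is the constant map to the endpoint of $U$ nearest $U'$. Either way, it is the projection onto a subinterval of $U$.

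**Lemma 5 (Deletion).** Let $c_0,\dots,c_L$ be projections onto closed intervals, the first of which has length $w$. Let $z=c_0\circ\cdots\circ c_L(0)$, and let $z^i$ be the same expression with $c_i$ omitted. Then $\sum_{i=1}^L|z^i-z|\le w$.

*Proof.* The map $c_0\circ\cdots\circ c_i$ is the projection onto an interval $U_i$, and $U_0\supseteq U_1\supseteq\cdots$. Put $x=c_{i+1}\circ\cdots\circ c_L(0)$. Then $z=\mathrm{proj}_{U_i}(x)$ and $z^i=\mathrm{proj}_{U_{i-1}}(x)$. Hence $|z^i-z|\le|U_{i-1}|-|U_i|$, and the sum telescopes. ∎

### 5.1 Warm up: Infinite Data and Absolute Loss

Consider setting (c). Let $g=\Pi h$, $g'=\mathrm{clip}_{f^\star,t}(g)$ and $u=|g-g'|$. Since $h\in I$, we have $|g-h|=u+|g'-h|$.

The function $g'$ is a list of length $L+1$. Apply Lemma 5 at every $(s,a)$ and average over $\mu$. It follows that deleting some old entry gives $g''\in\mathcal F_L$ with $\|g''-g'\|_{1,\mu}\le2t/L$. By the optimality of $g$,
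$$\|u\|_{1,\mu}+\|g'-h\|_{1,\mu}=\|g-h\|_{1,\mu}\le\|g''-h\|_{1,\mu}\le\|g'-h\|_{1,\mu}+\frac{2t}L.$$
Proposition 1 then gives
$$\|g-f^\star\|_\star\le t+\frac{2Ct}L\le\Big(1+\frac{1-\gamma}2\Big)t.\tag{3}$$

### 5.2 The General Case

**Proposition 6.** In settings (a) and (b), with the sample size (1), the following holds with probability at least $1-\delta$. For every previous iterate $f\in\mathcal G$ and every $t\in T$ with $\|\mathcal Tf-f^\star\|_\infty\le t$, the next iterate $g_m$ satisfies
$$\|g_m-f^\star\|_\star\le\Big(1+\frac{1-\gamma}2\Big)t+3\beta.\tag{4}$$

**Technical Challenge & Proof Idea.** With noisy labels, absolute loss estimates a median, so we must use squared loss. Squared loss barely penalizes small excursions from $I$, which is why a single stage needs longer lists. At stage $j$, however, an entry can move the output by only $O(\rho_j)$. Deleting it is correspondingly cheap, and small excursions become worth correcting.

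#### 5.2.1 Concentration Bounds

For the rest of this section, $\|\cdot\|$ means $\|\cdot\|_{2,\mu}$, and $\xi=\beta/\sqrt C$.

**Lemma 7.** With probability at least $1-\delta$, the following holds for all $f\in\mathcal G$, $j\le m$ and $g,\tilde g\in\mathcal G_j$. If the empirical loss of $g$ on the labels $r+\gamma V_f(s')$ is at most that of $\tilde g$ plus $\xi^2/3$, then
$$\|g-\mathcal Tf\|^2-\|\tilde g-\mathcal Tf\|^2\le\xi\|g-\tilde g\|+\xi^2/2.$$

*Proof.* Let $Y=r+\gamma V_f(s')\in[-V,V]$ and $W=(g-Y)^2-(\tilde g-Y)^2$. The left side above is $\mathbb EW$. Also $|W|\le4V^2$ and $\mathbb EW^2\le16V^2\|g-\tilde g\|^2$.

There are at most $me^{3\Lambda}\le e^{4\Lambda}$ choices of $(j,f,g,\tilde g)$. Put $\iota=4\Lambda+\ln(1/\delta)$. Bernstein's inequality, a union bound and (1) give
$$\mathbb EW-\widehat{\mathbb E}W\le\sqrt{\frac{32V^2\iota}{|D|}}\,\|g-\tilde g\|+\frac{16V^2\iota}{3|D|}\le\xi\|g-\tilde g\|+\frac{\xi^2}6.$$
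The hypothesis is $\widehat{\mathbb E}W\le\xi^2/3$. ∎

#### 5.2.2 Error of One Stage

Let $h=\mathcal Tf$, and let $u_j=\mathrm{dist}(g_j,I)$ pointwise.

**Lemma 8.** On the event of Lemma 7, $u_j=(u_{j-1}-\rho_j)_++v_j$ for a function $v_j\ge0$ with
$$\|v_j\|^2\le\frac{18\,t\min\{t,\rho_j\}}L+4\xi^2.$$

*Proof.* Let $U=[g_{j-1}-\rho_j,\,g_{j-1}+\rho_j]$, and write $g_j=\mathrm{proj}_U(\ell)$ with $\ell\in\mathcal F_L$. Define
$$g'=\mathrm{proj}_U\circ\mathrm{proj}_I(\ell),\qquad v_j=|g_j-g'|.$$

*Inserting the clip.* Where $U$ meets $I$, the two projections commute, so $g'=\mathrm{proj}_I(g_j)$. Elsewhere $g'$ is the endpoint of $U$ nearest $I$, at distance $u_{j-1}-\rho_j$ from $I$. In both cases the stated identity for $u_j$ holds, and $g'$ lies between $g_j$ and $h$. Therefore
$$\|g_j-h\|^2\ge\|g'-h\|^2+\|v_j\|^2.\tag{5}$$

*Deleting an old entry.* Apply Lemma 5 with $c_0=\mathrm{proj}_U\circ\mathrm{proj}_I$, whose range has length at most $w:=2\min\{t,\rho_j\}$. Deleting a suitable entry of $\ell$ from $g'$ gives a function $g''$ that is feasible at stage $j$, with $\|g''-g'\|_{1,\mu}\le w/L$ and $|g''-g'|\le w$.

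Wherever $g''\ne g'$, the range of $c_0$ is $U\cap I$, so both values are within $2t$ of $h$. Writing $A=t\min\{t,\rho_j\}/L$, we obtain
$$\|g''-h\|^2\le\|g'-h\|^2+8A,\qquad\|g''-g'\|^2\le w^2/L\le4A.\tag{6}$$

*Comparing losses.* Lemma 7 applies to the pair $(g_j,g'')$. Together with (5) and (6), it gives
$$\|v_j\|^2\le8A+\xi\big(\|v_j\|+2\sqrt A\big)+\xi^2/2.$$
Now use $\xi\|v_j\|\le(\|v_j\|^2+\xi^2)/2$ and $2\xi\sqrt A\le A+\xi^2$. ∎

#### 5.2.3 Proof of Proposition 6

We have $u_0\le V=\rho_1$, so $(u_0-\rho_1)_+=0$. Since $|g_m-f^\star|\le t+u_m$, it suffices to bound $\|u_m\|_\star$.

In setting (a), $u_1=v_1$, and
$$\|u_1\|_\star\le\sqrt C\,\|v_1\|\le t\sqrt{18C/L}+2\beta\le\tfrac{1-\gamma}2\,t+2\beta.$$

In setting (b), put $\rho_{B+1}=2^{-B}V=\beta$. Lemma 8 implies
$$(u_j-\rho_{j+1})_+\le(u_{j-1}-\rho_j)_++(v_j-\rho_{j+1})_+.$$
Sum over $j$, using $(v-\rho)_+\le v^2/(4\rho)$ and $\rho_{j+1}=\rho_j/2$. This gives the pointwise bound
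$$u_B\le\beta+\sum_{j=1}^B\frac{v_j^2}{2\rho_j}.$$
By Proposition 1 with $p=1$, Lemma 8, and $\sum_{j\le B}1/\rho_j\le1/\beta$,
$$\|u_B\|_\star\le\beta+\sum_{j=1}^B\Big(\frac{9Ct}L+\frac{2\beta^2}{\rho_j}\Big)\le\frac{9BCt}L+3\beta\le\tfrac{1-\gamma}2\,t+3\beta.\qquad∎$$

## 6 Proof of Theorem 2

Let $e_k=\|Q_k-Q^\star\|_\star$. Let $t$ be the smallest element of $T$ that is at least $\|\mathcal TQ_k-f^\star\|_\infty$; it exists because this norm is at most $2V$. By Proposition 1, $t\le\gamma e_k+\epsilon_{\mathcal F}+\beta$.

Apply (4) in settings (a) and (b), and (3) in setting (c). We get
$$e_{k+1}\le\epsilon_{\mathcal F}+3\beta+\frac{3-\gamma}2(\gamma e_k+\epsilon_{\mathcal F}+\beta)\le\frac{1+\gamma}2e_k+\frac{5\epsilon_{\mathcal F}+9\beta}2.$$
Since $e_0\le2V$ and $K\ge2(B+1)/(1-\gamma)$,
$$e_K\le2Ve^{-K(1-\gamma)/2}+\frac{5\epsilon_{\mathcal F}+9\beta}{1-\gamma}\le\frac{5\epsilon_{\mathcal F}+10\beta}{1-\gamma}.$$
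Proposition 1 bounds the suboptimality by $(10\epsilon_{\mathcal F}+20\beta)/(1-\gamma)^2$. The choice of $B$ gives (2). ∎

## 7 Proof of Theorem 3

A region of data mass about $(1-\gamma)/C$ can receive transition probability about $1-\gamma$. A large regression error on such a region is enough to cancel the discounting. We build $n$ of these regions, each requiring $d$ bits, and the regressor cannot tell which one matters.

Let $\alpha=V/36$ and $\kappa=(1-\gamma)/\gamma\le1/5$.

**States and data.** There is an initial state $s_0$, a state $s_1$, and two absorbing states with rewards $\pm1$ and values $\pm V$. Each of these four has $\mu$-mass $1/8$. The remaining mass is uniform on a set $X$ made of $n$ blocks of $d$ states. The two actions are sampled uniformly, so $C_{\mathcal A}=2$.

**Targets and candidates.** For a labeling $y\in\{\pm1\}^X$, a sign $z\in\{\pm1\}$ and a chosen block, define $h_y$ and $F$ as follows.

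| State | $h_y$ | $F$ |
|---|---|---|
| $x$ in the chosen block | $2\alpha y(x)$ | $2\alpha y(x)+4\alpha z$ |
| any other $x\in X$ | $2\alpha y(x)$ | $2\alpha z$ |
| $s_1$ | $0$ | $5\alpha z$ |
| $s_0$ | $0$ | $0$ for one action, $4\alpha z$ for the other |

Let $\mathcal F$ contain all such $F$. Each depends on $y$ only inside its block, so $|\mathcal F|\le4n2^d$. On the non-absorbing states, $zF\in[0,6\alpha]$. The quantity $z(F-h_y)$ equals $5\alpha$ at $s_1$ and lies in $[0,4\alpha]$ elsewhere.

**A labeling that $\mathcal G$ cannot fit.** Say that $g$ errs at $x$ if $y(x)V_g(x)\le0$. For fixed $g$ and uniformly random $y$, Hoeffding's inequality bounds the probability of fewer than $nd/4$ errors by $e^{-nd/8}$. Since $|\mathcal G|<e^{nd/8}$, some $y$ makes every member of $\mathcal G$ err at least $nd/4$ times. Fix this $y$, and let $g=\Pi h_y$.

**A distribution that amplifies the error.** We choose $z$, the block and a distribution $\nu$ so that
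$$\Delta:=z\,\mathbb E_\nu[V_F-V_g]\ge5\alpha(1+\kappa)=5\alpha/\gamma.\tag{7}$$

If $|V_g(s_1)|\ge5\kappa\alpha$, take $z=-\mathrm{sign}\,V_g(s_1)$, any block, $\nu=\delta_{s_1}$ and $p=0$.

Otherwise, by pigeonhole there are a block and a sign $z$ for which
$$E=\{x\text{ in the block}:\ y(x)=z,\ zV_g(x)\le0\}$$
has at least $d/8$ elements. Take
$$p=\frac{10\kappa}{1+5\kappa}\le1,\qquad\nu=(1-p)\delta_{s_1}+p\,\mathrm{Unif}(E).$$
On $E$ we have $zF=6\alpha$. Hence $\Delta\ge5\alpha(1-\kappa)(1-p)+6\alpha p=5\alpha(1+\kappa)$.

In both cases $\bar F:=\mathbb E_\nu V_F=(5+p)\alpha z$. Assign the two values of $F(s_0,\cdot)$ so that the action $\pi_g(s_0)$ gets the smaller one.

**The MDP.** At each non-absorbing pair, let $q=z(F-h_y)/(\gamma\Delta)$. By (7), $q\in[0,1]$, and $q\le4/5$ away from $s_1$.

With probability $q$, the next state is drawn from $\nu$. Otherwise it is drawn from a mixture of the absorbing states, whose mean value $w(s,a)\in[-V,V]$ we are free to choose. Set $R=F-\gamma PV_F$. Then $Q^\star=F$, and
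$$\mathcal Tg=F-\gamma P(V_F-V_g)=F-\gamma qz\Delta=h_y.$$
So $g=\Pi\mathcal Tg$. Its greedy policy loses $4\alpha=V/9$ at $s_0$, and every action is optimal elsewhere.

**Rewards.** We have $R=F-\gamma q\bar F-\gamma(1-q)w$. Away from $s_1$,
$$|F-\gamma q\bar F|\le6\alpha=V/6\le\gamma(1-q)V,$$
so we can choose $w$ to make $R=0$. At $s_1$, choose $w=\bar F$. Since $0\le\gamma p\le10(1-\gamma)$, we get $|R|=\alpha|5(1-\gamma)-\gamma p|\le5(1-\gamma)\alpha<1$.

**Coverage.** Outside $X$, all ratios in Assumption 1 are at most $8$. On $X$ they are at most
$$p\cdot\frac8d\cdot2nd=16pn\le192(1-\gamma)n\le C/2.$$
Thus Assumption 1 holds with $C_{\mathcal S}=C/2$. ∎

## 8 Proof of Theorem 4

Suppose that no MDP with properties 1–3 exists. We show that regression then acts as a slightly unreliable OR gate inside $\mathcal H$. Unreliable gates can compute every Boolean function, which will contradict the bound on the VC dimension.

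Let $\mathcal H_{01}$ be the set of $\{0,1\}$-valued members of $\mathcal H$. These are exactly the indicators of its level sets. The family is closed under complement, contains the constants, and separates points. Put $\tau=\gamma-\frac12$ and $\eta=1/240$.

**Lemma 9.** For all $f_1,f_2\in\mathcal H_{01}$, there is a random member of $\mathcal H_{01}$ that, at each point of $Z$, differs from $f_1\vee f_2$ with probability at most $\eta$. The same holds for $f_1\wedge f_2$.

*Proof.* By complementation it suffices to treat $y=f_1\vee f_2$. By the minimax theorem, we need to find, for every distribution $p$ on $Z$, a member of $\mathcal H_{01}$ with $p$-error at most $\eta$. Since $\mathcal H_{01}$ is finite, we may assume that $p$ has full support.

Let $\lambda=\eta\tau^2/3$, and define the distribution $\sigma(x)=p(x)\lambda^{y(x)}/W$, where $W\le1$ is the normalizer. Let $g$ be a least-squares projection of $h=y-\tau$ onto $\mathcal H$ under $\sigma$. We claim that $\mathbf 1\{g\ge0\}$ works.

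*False positives.* Comparing $g$ with the constant $-\tau\in\mathcal H$ gives
$$\tau^2\,p(y=0,\,g\ge0)\le W\|g-h\|^2_{2,\sigma}\le W\|y\|_{2,\sigma}^2\le\lambda.$$
So false positives have $p$-mass at most $\eta/3$.

*False negatives.* These lie in $E_1\cup E_2$, where $E_i=\{f_i=1,\,g<0\}$. Suppose $p(E_i)>\eta/3$ for some $i$. Then $\sigma(E_i)\ge\lambda\eta/3=(\tau/720)^2$. We construct an MDP with properties 1–3.

Let $\nu=\sigma(\cdot\mid E_i)$ and $F=f_i+V/2-\tau\in\mathcal H$. Then $F>0$, and $M:=\mathbb E_\nu F=1+V/2-\tau$. We have $F-h\in[V/2-1,\,V/2]$, where $V/2>1$, and $\gamma M-V/2=\tau(1-\gamma)>0$. Hence
$$0<F-h<\gamma M,\qquad|h|<1.$$

These strict inequalities persist for $h'=(1-\theta)h+\theta g$ when $\theta>0$ is small. Moreover, $g$ is the *unique* projection of $h'$, because
$$\|\tilde g-h'\|_{2,\sigma}^2=(1-\theta)\|\tilde g-h\|_{2,\sigma}^2+\theta\|\tilde g-g\|_{2,\sigma}^2+\text{const}.$$

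The MDP has an absorbing state $\perp$ of value $0$, initial distribution $\nu$, and two actions.

- *Stop* pays $0$ and leads to $\perp$.
- *Go* pays $h'$. It leads to $\nu$ with probability $(F-h')/(\gamma M)$, and to $\perp$ otherwise.

The Bellman equation gives $Q^\star(\cdot,\text{go})=F$ and $Q^\star(\cdot,\text{stop})=0$. Let $\mu$ have state marginal $(\sigma+\delta_\perp)/2$ and uniform actions. Assumption 1 holds with coefficient at most $4/\sigma(E_i)\le(1440/\tau)^2$.

From $Q_0=0$, FQI returns $Q_1(\cdot,\text{go})=g$ and $Q_1(\cdot,\text{stop})=0$. Since $g<0$ on $E_i$, the function $V_{Q_1}$ vanishes at every possible next state. So $\mathcal TQ_1=\mathcal TQ_0$, and all later iterates equal $Q_1$. Their greedy policy stops at once and earns $0$, whereas $J(\pi^\star)=M>V/2$.

This contradicts our supposition. Thus $p(E_i)\le\eta/3$ for both $i$, and the total error is at most $\eta$. ∎

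**Lemma 10.** Every $y\in\{0,1\}^Z$ is within Hamming distance $|Z|/40$ of $\mathcal H_{01}$.

*Proof.* Call $y$ *reliable* if some random member of $\mathcal H_{01}$ differs from it with probability at most $1/40$ at each point. Members of $\mathcal H_{01}$ are reliable, and so are complements of reliable functions.

Let $y_1,y_2$ be reliable. Draw their representatives and apply the random OR gate of Lemma 9. The result represents $y_1\vee y_2$ with pointwise error probability at most $\zeta=2/40+\eta=13/240$.

Take four independent copies $a_1,\dots,a_4$ of this result. The function $(a_1\wedge a_2)\vee(a_3\wedge a_4)$ errs with probability at most $4\zeta^2$ where $y_1\vee y_2=1$, and at most $2\zeta^2$ elsewhere. Computing it with three fresh random gates keeps us inside $\mathcal H_{01}$. The error probability is then at most $4\zeta^2+3\eta<1/40$, so $y_1\vee y_2$ is reliable.

The reliable functions therefore form a Boolean algebra that separates points, so they are all of $\{0,1\}^Z$. Averaging over $Z$ proves the lemma. ∎

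Let $H_2$ be the binary entropy in bits. Lemma 10 and the volume bound for Hamming balls give $\log_2|\mathcal H_{01}|\ge(1-H_2(1/40))|Z|>0.83|Z|$. Sauer's lemma gives $\log_2|\mathcal H_{01}|\le H_2(1/4)|Z|<0.82|Z|$. This contradiction proves Theorem 4. ∎

## 9 Discussions and Conclusions

### 9.1 Computation

Algorithm 1 does not have to enumerate $\mathcal F_L$. Lemma 8 compares the chosen list only with lists obtained by adding one outermost clip and deleting one old entry. There are at most $2^{B+2}|\mathcal F|L$ of these.

Lemma 7 tolerates an optimization error of $\xi^2/3$. It is therefore enough to run local search until no such move lowers the empirical loss by more than $\xi^2/3$. The loss lies in $[0,4V^2]$, so each stage takes at most $12C4^B$ moves. As with BVFT, the running time is polynomial in $|\mathcal F|$, though not in $\ln|\mathcal F|$.

### 9.2 Conclusions

Under Assumption 1, dynamic programming can do without Bellman completeness if its iterates are allowed about $C/(1-\gamma)$ times the description length of $Q^\star$. In the worst case it cannot do with less. We leave three questions open.

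- For a single least-squares regression per iteration, the optimal factor lies between $C/(1-\gamma)$ and $C/(1-\gamma)^2$. What is the correct power of the horizon?
- Theorem 3 concerns regressors that see the conditional mean of the labels, and it exhibits a bad fixed point. Does the bound persist for a prescribed initialization, or for methods that use the whole label distribution?
- Our optimality claim concerns class size only. The sample size in Theorem 2 pays one factor of $C$ for distribution shift and another for the enlargement. Must least-squares FQI pay both?
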